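\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\se}{\mathrm{se}_n}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{\bf Objective Bayesian inference for the range of a spherical correlation under infill sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The range of a Mat\'ern field cannot be estimated consistently from a bounded domain in two or three dimensions. We show that the spherical model behaves very differently. Consider a Gaussian or Student-t spatial regression with an intercept, observed at $n$ quasi-uniform sites of a bounded convex domain whose diameter exceeds the range. Without a nugget, the range is estimated at rate $n^{3/4}$ in the plane and $n^{5/6}$ in space. With an unknown nugget and a compact set of correlation parameters, the rates are $n^{1/2}$ and $n^{5/8}$. In each case the reference posterior of the range is asymptotically normal, its credible intervals have asymptotically exact frequentist coverage, and its variance matches the local minimax bound. More generally, we determine which truncated polynomial correlation functions have an estimable range, and at what rate. We also prove that, in the plane and without a nugget, the integrated likelihood of the spherical model has at least of order $n^{1/4}$ local maxima.
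\end{abstract}

\section{Introduction}

A geostatistical analysis usually rests on one realization of a random field, observed inside a fixed region. Among the parameters of the model, the range is both one of the most interpreted and one of the hardest to give a prior for. Default priors are therefore common, and the usual argument in their favor is that the resulting credible intervals have good frequentist coverage.

For Gaussian fields, Berger et al.\ (2001) derived the reference prior of the range. Their analysis was extended to several correlation parameters by Paulo (2005), to a nugget by Kazianka and Pilz (2012) and Ren et al.\ (2012), and to smooth kernels by Mur\'e (2021). Ordo\~nez et al.\ (2020) considered Student-t errors with spherical, power exponential, Cauchy and Mat\'ern correlations. The theorems in this literature concern the form of the prior and the propriety of the posterior. Coverage is studied by simulation.

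Infill theory has given little reason to expect more. For Mat\'ern fields in dimension $d\le3$, Zhang (2004) showed that only one combination of the sill and the range can be estimated consistently. Li (2022) showed that the posterior of the range does not concentrate, and Tang et al.\ (2021) treated the nugget. Bevilacqua et al.\ (2019) extended Zhang's result to generalized Wendland correlations that are sufficiently flat at the end of their support. For recent likelihood theory under Mat\'ern-like spectral tails, see Simas and Wallin (2026) and arXiv:2612.19977. The spherical correlation has long been known to be unusual. Stein and Handcock (1989) found that, in three dimensions, observations at a distance near the range affect kriging predictors; see also Stein (1999). Warnes and Ripley (1987) and Mardia and Watkins (1989) drew attention to multimodal spatial likelihoods, which the latter related to the lack of a second derivative in the spherical model.

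As far as we know, no rate of convergence or limit law is available for the spherical range under infill sampling. We obtain both, together with a Bernstein--von Mises theorem under the reference prior and a matching lower bound for all estimators. We assume quasi-uniform sites in a bounded convex domain of dimension two or three, wider than the range. Without a nugget the rate is faster than $\sqrt n$. The results are proved for the class of truncated polynomial correlations, in which we find the exact boundary between estimable and non-estimable ranges. The likelihood argument follows the general scheme of Ibragimov and Has'minskii (1981). The new part is a two-sided estimate of the information carried by pairs of sites whose distance is close to the range.

Section~\ref{s:model} introduces the model and the assumptions. Section~\ref{s:post} states and proves the limit theorem. Section~\ref{s:modes} counts the modes of the likelihood, and Section~\ref{s:disc} discusses the scope of the results. The matrix estimates are proved in the Appendix.

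\section{The Student-t Spatial Regression Model}\label{s:model}

Let $d\in\{2,3\}$, and let $D\subset\RR^d$ be bounded, open and convex. The response at the sites $s_1,\dots,s_n\in D$ is
\begin{equation}\label{model}
Y=X\beta+W^{-1/2}Z,\qquad Z\sim N_n\big(0,\sigma^2R(\phi)+\tau I\big),\qquad R(\phi)=\big[\rho(|s_i-s_j|/\phi)\big].
\end{equation}
Here $X$ is a non-random $n\times p$ matrix of full rank, $p$ is fixed, and $\nu W\sim\chi^2_\nu$ independently of $Z$. This is the Student-t spatial regression (T-SR) model of Ordo\~nez et al.\ (2020). We include the Gaussian model as the case $W=1$. The sites and $X$ may change with $n$. Put $h=n^{-1/d}$ and assume the following.

\begin{enumerate}
\item[(A1)] The sites are quasi-uniform: for a fixed $\epsilon_0>0$, they are at least $\epsilon_0h$ apart, and every point of $D$ is within $h/\epsilon_0$ of a site.
\item[(A2)] The function $\rho(|\cdot|)$ is a correlation function on $\RR^d$, and $\rho$ is a truncated polynomial: $\rho(r)=\sum_ic_ir^i$ for $r\le1$, and $\rho(r)=0$ for $r>1$.
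\end{enumerate}

Let $\alpha$ be the smallest odd $i$ with $c_i\neq0$, and let $\mu$ be the order of the zero of the polynomial at $r=1$. Positive definiteness implies that $\alpha$ exists and that $\mu\ge\alpha+1$ (Appendix~\ref{a:norm}). The spherical correlation, $1-\frac32r+\frac12r^3$, has $\alpha=1$ and $\mu=2$. The results depend on the half-integer
$$q=d+\alpha-\mu-\tfrac12 .$$

Set $K_\phi=\phi^\alpha R(\phi)$, so that the coefficient of $|s_i-s_j|^\alpha$ is free of $\phi$. We write the scale matrix in \eqref{model} as $\omega\Sigma_\theta$, with $\omega>0$ unknown, and distinguish two cases.
\begin{itemize}
\item \emph{Case I (no nugget).} Here $\tau=0$, $\theta=\phi$ and $\Sigma_\theta=K_\phi$. Put $\ell=n^{-1/d}$.
\item \emph{Case II (unknown nugget).} Here $\tau>0$, $\theta=(\phi,v)$ with $v=\sigma^2\phi^{-\alpha}/\tau$, and $\Sigma_\theta=vK_\phi+I$. Put $\ell=n^{-1/(d+\alpha)}$.
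\end{itemize}
The length $\ell$ is the finest scale at which the data resolve the field. Our last assumption concerns the parameter space $\Theta$.

\begin{enumerate}
\item[(A3)] The true value $\theta_0$ is interior to $\Theta$. In Case I, either $\Theta=(0,\phi_{\max}]$, or $\Theta=(0,\infty)$ and the column space of $X$ contains all polynomials of degree at most $(\alpha-1)/2$ evaluated at the sites. In Case II, $\Theta$ is a compact rectangle in $(0,\infty)^2$.
\end{enumerate}
For the spherical family, the condition on $X$ asks only for an intercept.

The letters $c,C$ denote positive constants that do not depend on $n$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when the reverse bound also holds. Symmetric matrices are compared as quadratic forms. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\op}$, and $A^\circ$ is the traceless part of $A$.

\section{The Reference Posterior}\label{s:post}

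\subsection{Prior density and integrated likelihood}

Consider priors of the form $\pi(\theta)\pi(\nu)/\omega$, flat in $\beta$, with $\pi(\nu)$ proper. Given $\theta$ we have $d\omega/\omega=d\sigma^2/\sigma^2$, so this is the case $a=1$ of Ordo\~nez et al.\ (2020). Put $m=n-p$. Integrating out $\beta$ and $\omega$ gives $\pi(\theta\mid y)\propto L(\theta)\pi(\theta)$, where
$$L(\theta)=|\Sigma_\theta|^{-1/2}\,|X^\top\Sigma_\theta^{-1}X|^{-1/2}\,(y^\top P_\theta\,y)^{-m/2},\qquad
P_\theta=\Sigma_\theta^{-1}-\Sigma_\theta^{-1}X(X^\top\Sigma_\theta^{-1}X)^{-1}X^\top\Sigma_\theta^{-1}.$$
The degrees of freedom do not appear, because $W$ is absorbed into $\omega$ (Osiewalski and Steel, 1993). With $\Phi_j=(\partial\Sigma_\theta/\partial\theta_j)P_\theta$, define
$$\mathcal I_n(\theta)_{jk}=\tfrac12\Big\{\tr(\Phi_j\Phi_k)-\tfrac1m\tr\Phi_j\tr\Phi_k\Big\},\qquad \pi^R(\theta)=|\mathcal I_n(\theta)|^{1/2}.$$
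In Case I, $\pi^R$ is the reference prior of Berger et al.\ (2001). In Case II it is the corresponding prior with a nugget, restricted to $\Theta$. It depends on the sites, and hence on $n$.

The following proposition identifies the situations in which no procedure can be consistent. It is an application of the classical equivalence criterion for Gaussian fields (Skorokhod and Yadrenko, 1973). For Wendland functions, the case $q<0$ is due to Bevilacqua et al.\ (2019).

\begin{proposition}\label{p:neg}
Assume (A2), and suppose that $q<0$ or that $\phi,\phi'\ge\diam D$. Then the laws of $Y$ under $(\beta,\sigma^2,\phi,\tau,\nu)$ and $(\beta,\sigma^2(\phi'/\phi)^\alpha,\phi',\tau,\nu)$ are mutually contiguous. If $\phi\ne\phi'$, no estimator of the range is consistent under both.
\end{proposition}

The proof is in Appendix~\ref{a:norm}.

\subsection{Limit distribution of the range}

In all the remaining situations the range can be estimated. Let $\hat\theta$ be a global maximizer of $L$ over $\Theta$, let $\hat\phi$ be its first coordinate, and put $\se^2=\{\mathcal I_n(\theta_0)^{-1}\}_{11}$.

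\begin{theorem}\label{t:main}
Under the model \eqref{model}, assume (A1)--(A3), $q>0$ and $\phi_0<\diam D$. Let $\pi(\theta)$ be either $\pi^R$ or a fixed probability density that is continuous and positive at $\theta_0$. Then:
\begin{enumerate}[(a)]
\item $\se\asymp\ell^{\,q+1}$.
\item The maximizer exists with probability tending to one, and $(\hat\phi-\phi_0)/\se\to N(0,1)$ in distribution.
\item The total variation distance between the posterior of $\phi$ and $N(\hat\phi,\se^2)$ tends to zero in probability. The frequentist coverage of an equal-tailed credible interval for $\phi$ tends to its nominal level.
\item Let $\mathcal L\ge0$ be bounded, even and nondecreasing on $[0,\infty)$. For any estimators $\tilde\phi_n$, which may use the true $\beta$ and $\nu$, and any neighborhood $\mathcal O$ of $(\omega_0,\theta_0)$,
$$\liminf_{n\to\infty}\ \sup_{(\omega,\theta)\in\mathcal O}E_{\omega,\theta}\,\mathcal L\{(\tilde\phi_n-\phi)/\se\}\ \ge\ E\,\mathcal L\{N(0,1)\}.$$
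\item In Case I, the estimator $\hat\sigma^2=\hat\phi^{\alpha}\,Y^\top P_{\hat\phi}Y/m$ equals $\sigma_0^2W^{-1}\{1+O_P(n^{-1/2})\}$. In particular, the sill of the Gaussian model is estimated at rate $\sqrt n$.
\end{enumerate}
\end{theorem}

\begin{table}[htbp]
\centering
\caption{Order of $1/\se$ for some correlation families. A dash means that the range cannot be estimated consistently.}\label{tab}
\smallskip
\begin{tabular}{lccccc}
\hline
 & & \multicolumn{2}{c}{$d=2$} & \multicolumn{2}{c}{$d=3$}\\
Correlation family & $(\alpha,\mu)$ & no nugget & nugget & no nugget & nugget\\
\hline
Spherical; Askey $(1-r)^2$ & $(1,2)$ & $n^{3/4}$ & $n^{1/2}$ & $n^{5/6}$ & $n^{5/8}$\\
Cubic; Wendland $(1-r)^4(1+4r)$ & $(3,4)$ & $n^{3/4}$ & $n^{3/10}$ & $n^{5/6}$ & $n^{5/12}$\\
Pentaspherical; Askey $(1-r)^3$ & $(1,3)$ & -- & -- & $n^{1/2}$ & $n^{3/8}$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} lists the rates, which have a simple explanation. A high-order difference of the field at scale $\ell$ has variance of order $\ell^\alpha$. Two distant differences are almost uncorrelated, unless their distance is within $O(\ell)$ of $\phi$. Their correlation then has order $\ell^{\mu-\alpha}$, and its derivative in $\phi$ has order $\ell^{\mu-\alpha-1}$. There are about $\ell^{1-2d}$ such pairs, which suggests an information of order $\ell^{-2q-2}$. For the planar spherical model without a nugget, each of $n^{3/2}$ pairs contributes an amount of order one.

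To prove the theorem we pass to residual contrasts. Write $\Sigma_0=\Sigma_{\theta_0}$. Choose an $n\times m$ matrix $B$ with $B^\top X=0$ and $B^\top\Sigma_0B=I$, and put $M(\theta)=B^\top\Sigma_\theta B$. Then $P_\theta=BM(\theta)^{-1}B^\top$, and $|\Sigma_\theta||X^\top\Sigma_\theta^{-1}X|$ is proportional to $|M(\theta)|$ (Harville, 1974). Also $B^\top Y=(\omega_0/W)^{1/2}z$ with $z\sim N_m(0,I)$. Hence
\begin{equation}\label{lr}
\Lambda(\theta):=\frac{L(\theta)}{L(\theta_0)}=|M(\theta)|^{-1/2}\left\{\frac{z^\top M(\theta)^{-1}z}{z^\top z}\right\}^{-m/2}.
\end{equation}
This expression does not change when $M(\theta)$ is multiplied by a positive scalar. The local parameter $u$ has coordinates
$$u_1=\ell^{-q-1}(\phi-\phi_0),\qquad u_2=\ell^{-d/2}(v-v_0),$$
the second being absent in Case I. For positive definite matrices, let
$$\delta(A,A')^2=\log\big|\tfrac12(A+A')\big|-\tfrac12\log|A|-\tfrac12\log|A'|.$$
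The Hellinger affinity of $N(0,A)$ and $N(0,A')$ is $\exp(-\delta^2/2)$. Therefore $\delta$ cannot increase when both forms are restricted to a subspace. Sra (2016) proved that $\delta$ is a metric. The next lemma contains everything that we need about the correlation function and the sites.

\begin{lemma}\label{l:key}
Under the assumptions of Theorem~\ref{t:main}, let $\Theta_c\subset\Theta$ be a compact interval or rectangle with $\theta_0$ in its interior. For large $n$:
\begin{enumerate}[(a)]
\item On $\Theta_c$ we have $M(\theta)\asymp I$, and in Case I also $\|M(\phi)-I\|_F\lesssim\ell^{-q}$.
\item On $\Theta_c$ the matrices $H_j(\theta)=\partial M/\partial u_j$ satisfy
$$\|H_j(\theta)\|_F\lesssim1,\qquad\|H_j(\theta)\|_{\op}\lesssim n^{-c},\qquad\|H_j(\theta)-H_j(\theta_0)\|_F\lesssim n^{-c}|u|.$$
\item On all of $\Theta$, $\ \Delta(\theta):=\inf_{t>0}\delta\{I,tM(\theta)\}\gtrsim\min(|u|,\ell^{-q})$.
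\item In Case I, $\int_\Theta\pi^R(\phi)\,d\phi\le n^C$.
\end{enumerate}
The constants can be chosen locally uniformly in $\phi_0\in(0,\diam D)$.
\end{lemma}

The lemma is proved in Appendices~\ref{a:up}--\ref{a:tail}. We will also use the standard bound
\begin{equation}\label{hw}
P\big(|z^\top Az-\tr A|>x\|A\|_F\big)\le2e^{-cx},\qquad x\ge1 .
\end{equation}

\medskip
\noindent\textit{Proof of Theorem~\ref{t:main}.}
\textit{Step 1: reduction to finitely many points.} Put $\Psi_j=M^{-1/2}(\partial M/\partial\theta_j)M^{-1/2}$. Then $(\mathcal I_n)_{jk}=\frac12\tr(\Psi_j^\circ\Psi_k^\circ)$, and differentiating \eqref{lr} gives
\begin{equation}\label{score}
\frac{\partial\log\Lambda}{\partial\theta_j}=\frac m2\,\frac{z^\top M^{-1/2}\Psi_j^\circ M^{-1/2}z}{z^\top M^{-1}z}.
\end{equation}
For every $z$, this is at most $m(\mathcal I_n)_{jj}^{1/2}$ in absolute value. The integral of this bound over $\Theta$ is at most $n^C$ in Case I, by Lemma~\ref{l:key}(d). Its supremum is at most $n^C$ in Case II, by parts (a) and (b). So every subset of $\Theta$ contains a non-random \emph{net} of at most $n^C$ points, such that each value of $\log\Lambda$ on the subset is within $1/n$ of its value at a point of the net.

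\medskip
\textit{Step 2: the region $|u|>\log n$.} The ratio $\Lambda$ is the density of the direction of an $N(0,tM)$ vector with respect to the uniform law, for any $t>0$. Given its direction $e$, the squared length of that vector is $t(e^\top M^{-1}e)^{-1}\chi_m^2$. The affinity of the laws of $\chi^2_m$ and $\exp(x)\chi^2_m$ is $\cosh(x/2)^{-m/2}$. Compute the affinity of $N(0,I)$ and $N(0,tM)$ in polar coordinates, and integrate over $\log t$. This gives
$$\int_0^\infty e^{-\delta(I,tM)^2/2}\,\frac{dt}t=E(\Lambda^{1/2})\int_{\RR}\cosh(x/2)^{-m/2}\,dx .$$
The last integral is at least $cm^{-1/2}$. If $\lambda_i$ are the eigenvalues of $M$, then $\delta(I,tM)^2=\sum_i\log\cosh\{\frac12\log(t\lambda_i)\}$. Keeping one term of this sum shows that $\int e^{-\delta^2/4}dt/t\le C$. Hence
$$E\{\Lambda(\theta)^{1/2}\}\le Cm^{1/2}e^{-\Delta(\theta)^2/4}.$$
By Lemma~\ref{l:key}(c), $\Delta(\theta)\gtrsim\log n$ when $|u|>\log n$. Markov's inequality on a net now shows that, with probability tending to one,
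\begin{equation}\label{outer}
\sup_{\theta\in\Theta:\,|u|>\log n}\Lambda(\theta)\le\exp(-c\log^2n).
\end{equation}

\textit{Step 3: the region $|u|\le\log n$.} Write $H_j=H_j(\theta_0)$, and define $A$ by $I+A=mM/\tr M$. Then $\tr A=0$. By Lemma~\ref{l:key}(b), $\|M-I\|_F\lesssim|u|$, so $\tr M/m=1+O(|u|m^{-1/2})$. The same part of the lemma gives, uniformly in this region,
$$\Big\|A-\sum_ju_jH_j^\circ\Big\|_F\lesssim n^{-c},\qquad\|A\|_{\op}\lesssim n^{-c},\qquad\|A\|_F\lesssim\log n .$$
Let $Q=I-(I+A)^{-1}$. Expanding in the eigenvalues of $A$, we obtain
$$\log|I+A|=-\tfrac12\|A\|_F^2+o(1),\qquad\tr Q=-\|A\|_F^2+o(1),\qquad\Big\|Q-\sum_ju_jH_j^\circ\Big\|_F\lesssim n^{-c}.$$
Put $\zeta_j=\frac12z^\top H_j^\circ z$ and $J_{jk}=\frac12\tr(H_j^\circ H_k^\circ)$. The vector $\zeta$ has mean zero and covariance $J$, and $\|A\|_F^2=2u^\top Ju+o(1)$. Take a net that is also $1/n$-dense in $u$, and apply \eqref{hw} with $x=\log^2n$ to $Q-\sum_ju_jH_j^\circ$. Uniformly on the net,
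$$z^\top Qz=2u^\top\zeta-2u^\top Ju+o_P(1).$$
Now $\log\Lambda=-\frac12\log|I+A|-\frac m2\log(1-z^\top Qz/z^\top z)$ and $z^\top z/m=1+O_P(m^{-1/2})$. By Step 1,
\begin{equation}\label{lan}
\sup_{|u|\le\log n}\big|\log\Lambda-u^\top\zeta+\tfrac12u^\top Ju\big|=o_P(1).
\end{equation}
The matrix $J$ is bounded, by Lemma~\ref{l:key}(b). For $|u|=1$, part (c) gives $\|A\|_F\gtrsim\delta(I,I+A)\gtrsim1$. Thus $J\asymp I$. Since $\|H_j^\circ\|_{\op}\to0$, Lyapunov's theorem applied to linear combinations shows that $J^{-1/2}\zeta\to N(0,I)$.

\medskip
\textit{Step 4: parts (a), (b), (c) and (e).} The matrix $J$ is $\mathcal I_n(\theta_0)$ in the coordinates $u$. Hence $\se^2=\ell^{2q+2}(J^{-1})_{11}$, which proves (a). By \eqref{outer} and \eqref{lan}, with probability tending to one the maximum of $L$ is attained, and $\hat u=J^{-1}\zeta+o_P(1)$. This proves (b).

For $|u|\le\log n$, Lemma~\ref{l:key}(b) gives $\|M-I\|_{\op}\to0$ and $\|H_j(\theta)-H_j\|_F\to0$. So the information matrix in the coordinates $u$ is $J+o(1)$, and $\pi^R(\theta)/\pi^R(\theta_0)\to1$ uniformly in this region. The same is true for a fixed prior. In both cases $\int_\Theta\pi(\theta)d\theta\le n^C\pi(\theta_0)$. By \eqref{outer} and \eqref{lan}, the posterior mass of $\{|u|>\log n\}$ tends to zero, and the posterior of $u$ is within $o_P(1)$ of $N(J^{-1}\zeta,J^{-1})$ in total variation. Its first marginal gives the first claim in (c). The posterior quantiles of $\phi$ then differ from those of $N(\hat\phi,\se^2)$ by $o_P(\se)$, and the coverage follows from (b).

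For (e), we have $\hat\sigma^2=\sigma_0^2W^{-1}(\hat\phi/\phi_0)^\alpha z^\top M(\hat\phi)^{-1}z/m$. At $\hat\phi$, both $\log\Lambda$ and $\log|I+A|$ are $O_P(1)$. Hence $z^\top(I+A)^{-1}z/z^\top z=1+O_P(1/m)$. Moreover $\tr M(\hat\phi)/m=1+O_P(m^{-1/2})$, and $\se\lesssim n^{-1/2}$ in Case I. This proves (e).

\medskip
\textit{Step 5: part (d).} When $\beta$ and $\nu$ are known, $Y$ is a function of $Z$ and of an independent variable with a known law. It is therefore enough to prove the bound when $(Z,W)$ is observed. Consider the submodel indexed by $u$ in which $\omega=\omega_0n/\tr(\Sigma_0^{-1}\Sigma_\theta)$. For fixed $u$, its parameter lies in $\mathcal O$ for large $n$. Define $\tilde H_j,\tilde A,\tilde Q,\tilde\zeta,\tilde J$ as in Step 3, with $\Sigma_0^{-1/2}$ in place of $B$ and $n$ in place of $m$. The proof of Lemma~\ref{l:key}(b) covers this choice. The log likelihood ratio is
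$$-\tfrac12\log|I+\tilde A|+\tfrac12\tilde z^\top\tilde Q\tilde z=u^\top\tilde\zeta-\tfrac12u^\top\tilde Ju+o_P(1),\qquad\tilde z\sim N_n(0,I).$$
Each $H_j$ is a compression of $\tilde H_j$ to a subspace of codimension $p$, and $\|\tilde H_j\|_{\op}\to0$. Hence $\tilde J-J\to0$. The submodel is thus locally asymptotically normal along every subsequence on which $J$ converges. The H\'ajek--Le Cam minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the limiting risk for $u_1$ below by that of $N\{0,\lim(J^{-1})_{11}\}$. This is (d). \eop

\section{Multimodality of the likelihood}\label{s:modes}

The normal limit does not come from a well-behaved likelihood. The next result shows that, for the planar spherical model, multimodality becomes more severe as the sampling becomes denser.

\begin{theorem}\label{t:modes}
Under the assumptions of Theorem~\ref{t:main}, let $d=2$ and $\tau=0$. Fix an interval $[\phi',\phi'']\subset\Theta$ with $0<\phi'<\phi''<\diam D$. For every $\varepsilon>0$ there is $c>0$ such that, for large $n$, $L$ has at least $cn^{1/4}$ local maxima in this interval with probability at least $1-\varepsilon$.
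\end{theorem}

\noindent\textit{Proof.} Here $q=1/2$ and $\ell=n^{-1/2}$. We compare the oscillation of $\log\Lambda$ with its total variation.

By Lemma~\ref{l:key}(a), $M\asymp I$ and $\|M-I\|_F\lesssim n^{1/4}$ on the interval. Choose $t=1+O(n^{-1/4})$ so that $A=(tM)^{-1}-I$ has trace zero. Then $\|A\|_F\lesssim n^{1/4}$, and the absolute value of $\log|tM|$ is $O(\|A\|_F^2)$. By \eqref{hw}, $z^\top Az=O(n^{1/4}\log^2n)$ on a net, with probability tending to one. On this event, and when $z^\top z\asymp m$, \eqref{lr} gives
$$\sup_{[\phi',\phi'']}|\log\Lambda|\le Cn^{1/2}.$$

By Theorem~\ref{t:main}(a) and the uniformity of the constants, $\mathcal I_n(\phi)\gtrsim n^{3/2}$ throughout the interval. So the quadratic form in the numerator of \eqref{score} has Frobenius norm at least $cn^{3/4}$. The denominator is at most $Cm$ for all $\phi$, with probability tending to one. For a symmetric matrix $F\neq0$, the inequality of Carbery and Wright (2001) gives $P(|z^\top Fz|\le\eta\|F\|_F)\le C\eta^{1/2}$. By Fubini's theorem and Markov's inequality, with probability at least $1-2C\eta^{1/2}-o(1)$ we have $|\partial\log\Lambda/\partial\phi|\ge c\eta n^{3/4}$ on at least half of the interval. The total variation of $\log\Lambda$ is then at least $c\eta n^{3/4}$.

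A continuous function with $k$ local maxima has at most $2k+2$ monotone pieces. Therefore $(2k+2)\,2Cn^{1/2}\ge c\eta n^{3/4}$, and it remains to take $\eta$ small. \eop

\section{Discussion}\label{s:disc}

For the spherical family, Theorem~\ref{t:main} proves the coverage property for the range that simulation studies of the reference prior are designed to check. It holds for every $\nu$, although $\nu$ itself is not updated under the priors used here. Together with Proposition~\ref{p:neg}, it shows that a range smaller than the diameter can be estimated exactly when $\mu\le\alpha+d-1$.

Two practical points follow. First, the posterior is concentrated in a narrow peak, and in the plane there are many other modes. Local optimizers and random walk samplers should therefore be started from a fine grid. Second, the information comes from the exact shape of the correlation at the end of its support. We make no claim about coverage when that shape is misspecified.

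Our results do not cover the prior of Ordo\~nez et al.\ (2020), which is based on an approximation to the information matrix. They also leave open clustered designs, non-compact parameter sets in the presence of a nugget, and the value of the constant in $\se\asymp\ell^{q+1}$.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

For a function $F$ on $\RR^d$, let $[F]$ be the matrix with entries $F(s_i-s_j)$. Thus $K_\phi=[k_\phi]$, where $k_\phi(x)=\phi^\alpha\rho(|x|/\phi)$. We write $K_0=K_{\phi_0}$, use a dot for $\partial/\partial\phi$, and set $v=v_0=1$ in Case I. For a symmetric matrix $E$, let $\|E\|_0$ and $\|E\|_{0,\op}$ be the Frobenius and operator norms of $\Sigma_0^{-1/2}E\Sigma_0^{-1/2}$. Since $\Sigma_0^{1/2}B$ has $n-p$ orthonormal columns,
\begin{equation}\label{compress}
\|E\|_0^2-2p\|E\|_{0,\op}^2\le\|B^\top EB\|_F^2\le\|E\|_0^2,\qquad\|B^\top EB\|_{\op}\le\|E\|_{0,\op}.
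\end{equation}

\subsection{Sobolev comparison and proof of Proposition~\ref{p:neg}}\label{a:norm}

\textit{The spectral density.} Let $f\ge0$ be the spectral density of $\rho(|\cdot|)$. Split $\rho$ by a smooth cutoff into a part near $r=0$ and a part that vanishes there. In the first part the even powers are smooth, while for odd $i$ the Fourier transform of $|x|^i$ is a nonzero multiple of $|\xi|^{-d-i}$. For the second part, insert the large-argument expansion of the Bessel function in the radial Fourier integral, and integrate by parts $\mu+1$ times. As $|\xi|\to\infty$, this gives
\begin{equation}\label{spec}
f(\xi)=A_1|\xi|^{-d-\alpha}\{1+o(1)\}+A_2|\xi|^{-\mu-(d+1)/2}\{\cos(|\xi|+A_3)+o(1)\},\qquad A_1A_2\neq0 .
\end{equation}
The oscillating term cannot dominate, because $f\ge0$. Hence an odd power is present, $A_1>0$, and $\mu\ge\alpha+(d-1)/2$. In particular $\mu\ge\alpha+1\ge2$. It follows that $f\lesssim(1+|\xi|)^{-d-\alpha}$ everywhere, and that the reverse bound holds on
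$$\mathcal E=\{\xi:|\xi|\ge C,\ A_2\cos(|\xi|+A_3)\ge0\}.$$

\textit{Comparison of quadratic forms.} For $a\in\RR^n$, let $\hat a(\xi)=\sum_ja_je^{i\xi\cdot s_j}$. We claim that, for each $\phi_1>0$, uniformly in $\phi\ge\phi_1$ and in the sites,
\begin{equation}\label{equiv}
a^\top K_\phi a=\phi^\alpha\int|\hat a(\xi/\phi)|^2f(\xi)\,d\xi\asymp\int|\hat a(\xi)|^2(\phi^{-1}+|\xi|)^{-d-\alpha}\,d\xi .
\end{equation}
The upper bound is a change of variables. The lower bound needs more care, since $f$ may have zeros. The Logvinenko--Sereda theorem (see Kovrijkine, 2001) states the following. If a set fills a fixed positive fraction of every cube of some fixed size, as $\mathcal E$ does, then $\int|\hat g|^2\lesssim\int_{\mathcal E}|\hat g|^2$ for all $g\in L^2$ supported in a fixed ball. Choose a compactly supported $g_0\in L^2$ with $\hat g_0\asymp(1+|\xi|)^{-(d+\alpha)/2}$. For example, multiply the Bessel kernel by a nonzero smooth, compactly supported, positive definite function. Applying the theorem to $g=\sum_ja_jg_0(\cdot-s_j/\phi)$ proves \eqref{equiv}.

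In particular, $\Sigma_\theta\asymp\Sigma_0$ for $\theta$ in a compact set. Also, $(a^\top K_0a)^{1/2}$ is comparable to the norm of the functional $g\mapsto\sum_ia_ig(s_i)$ on the Sobolev space $\mathcal H=H^{(d+\alpha)/2}(\RR^d)$.

\medskip
\textit{A Frobenius bound.} We next show that
\begin{equation}\label{sob}
\|[F]\|_0\lesssim\|F\|_{H^{d+\alpha}(\RR^d)}.
\end{equation}
By the previous paragraph, the map $\mathcal H\to\RR^n$ that sends $g$ to $\Sigma_0^{-1/2}(g(s_i))_i$ has bounded norm. Fix a smooth compactly supported $\chi$ equal to one on $D$. The tensor square of this map sends $\chi(x)\chi(x')F(x-x')$ to $\Sigma_0^{-1/2}[F]\Sigma_0^{-1/2}$. The norm of $\mathcal H\otimes\mathcal H$ is dominated by that of $H^{d+\alpha}(\RR^{2d})$, because $(1+|\xi|)(1+|\xi'|)\le(1+|\xi|+|\xi'|)^2$. Leibniz's rule now gives \eqref{sob}.

Since $d\le3$, the function $|x|^i$ is locally in $H^{d+\alpha}$ when $i$ is even or $i\ge\alpha+2$. This covers every power in $k_\phi$ except $c_\alpha|x|^\alpha$, which does not depend on $\phi$.

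\medskip
\noindent\textit{Proof of Proposition~\ref{p:neg}.} If $q<0$, then $\mu\ge d+\alpha$, so $k_\phi-k_{\phi'}\in H^{d+\alpha}$. If $\phi,\phi'\ge\diam D$, this difference agrees on $D-D$ with a function in $H^{d+\alpha}$. In both cases, \eqref{equiv} and \eqref{sob} show that the two covariance matrices of $Z$ are comparable, and that their standardized difference has bounded Frobenius norm. Both Kullback--Leibler divergences are therefore bounded in $n$. They remain bounded for $Y$, which implies mutual contiguity. \eop

\subsection{Proof of Lemma~\ref{l:key}(a) and (b)}\label{a:up}

Multiplying $\ell$ by a constant does not alter the lemma. We may therefore assume that $h/\ell$ is smaller than any prescribed constant. In this subsection and the next, $\phi$ ranges over a compact interval $[\phi_1,\phi_2]$.

\medskip
\textit{The smallest eigenvalue.} Let $\chi$ be a smooth bump function and $r\le1$. If the functions $\chi\{(\cdot-x_k)/r\}$ have disjoint supports, then
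\begin{equation}\label{bump}
\Big\|\sum_kb_k\,\chi\{(\cdot-x_k)/r\}\Big\|_{\mathcal H}^2\lesssim r^{-\alpha}\sum_kb_k^2 .
\end{equation}
Indeed, the squared $H^j$ norm is $O(r^{d-2j}\sum b_k^2)$ for integers $j\ge0$, and interpolation gives $j=(d+\alpha)/2$. Take $x_k=s_k$, $r\asymp h$, $\chi(0)=1$ and $b=a$. Testing $a$ against this function gives $K_0\gtrsim h^\alpha I$. In Case II we have $\Sigma_0\ge I$. So in both cases
\begin{equation}\label{mineig}
\Sigma_0\gtrsim n\ell^{d+\alpha}I .
\end{equation}

\textit{Derivatives in the range.} Let $\chi_0$ be smooth and radial, equal to one near the origin, and supported in $|x|<\phi_1$. The function $\chi_0(k_\phi-c_\alpha|x|^\alpha)$ and its $\phi$-derivatives are bounded in $H^{d+\alpha}$. By \eqref{sob}, their matrices have bounded norm $\|\cdot\|_0$.

For $j=0,1,2$, let $F=(1-\chi_0)\,\partial^jk_\phi/\partial\phi^j$. This is $(\phi-|x|)_+^{\mu-j}$ times a smooth function that vanishes near the origin. When $j=\mu=2$, the first factor is an indicator, and $F$ is the almost everywhere derivative of a function that is Lipschitz in $\phi$. Let $\psi$ be smooth and supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,d+\alpha-1$. Put $F_\ell=F*\ell^{-d}\psi(\cdot/\ell)$.

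On the shell $\big||x|-\phi\big|\le2\ell$ we have $F-F_\ell=O(\ell^{\mu-j})$, and the derivatives of $F_\ell$ up to order $d+\alpha$ are $O(\ell^{\mu-j-d-\alpha})$. Off the shell, $F-F_\ell=O(\ell^{d+\alpha})$ and those derivatives are bounded. The shell has volume $O(\ell)$, and by (A1) it contains $O(n^2\ell)$ of the differences between sites. Hence \eqref{sob} and \eqref{mineig} give
$$\|[F]\|_0\lesssim\|F_\ell\|_{H^{d+\alpha}}+\frac{\|[F-F_\ell]\|_F}{n\ell^{d+\alpha}}\lesssim\ell^{\mu-j-d-\alpha+1/2}+1\lesssim\ell^{-q-j}.$$
Integrating in $\phi$ where needed, we obtain
\begin{equation}\label{upper}
\begin{gathered}
\|K_\phi-K_{\phi'}\|_0\lesssim\ell^{-q}\min(1,|\phi-\phi'|/\ell),\\
\|\dot K_\phi\|_0\lesssim\ell^{-q-1},\qquad\|\dot K_\phi-\dot K_{\phi'}\|_0\lesssim\ell^{-q-2}|\phi-\phi'|.
\end{gathered}
\end{equation}
By \eqref{equiv}, $\|K_\phi\|_{0,\op}\lesssim1$. Comparing $\dot K_\phi$ with a difference quotient of step $\epsilon=\ell^{1+q/2}$ gives
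\begin{equation}\label{opn}
\|\dot K_\phi\|_{0,\op}\lesssim\epsilon^{-1}+\epsilon\,\ell^{-q-2}\lesssim\ell^{-1-q/2}.
\end{equation}

\textit{The nugget.} In Case II we also need
\begin{equation}\label{nug}
\|K_\phi\|_0\lesssim\ell^{-d/2},\qquad\inf_{x\in\RR}\|K_0-x\Sigma_0\|_0\gtrsim\ell^{-d/2}.
\end{equation}
Split the spectral density of $k_\phi$ at $|\xi|=1/\ell$. By \eqref{sob}, the low frequencies contribute $O(\ell^{-d/2})$. The high frequencies give a positive semidefinite matrix, at most $C\Sigma_0$, with trace $O(n\ell^\alpha)=O(\ell^{-d})$. Since $\Sigma_0\ge I$, its squared norm $\|\cdot\|_0^2$ is $O(\ell^{-d})$. This proves the first bound.

For the second, take $c\ell^{-d}$ balls of radius $\ell$ in $D$, with centers at least $4\ell$ apart. Let $a$ equal $b_k$ on the sites of the $k$th ball and vanish elsewhere, so that $|a|^2\asymp n\ell^d\sum b_k^2$. Test $a$ against the function in \eqref{bump}, with $r=\ell$ and $\chi=1$ on the unit ball. This gives $a^\top K_0a\gtrsim n\ell^{d+\alpha}|a|^2\asymp|a|^2$. Therefore at least $c\ell^{-d}$ eigenvalues of $\Sigma_0^{-1}K_0$ exceed some constant $c'>0$. By the first bound, all but $O(\ell^{-d})=o(n)$ of the eigenvalues are below $c'/2$. Every $x$ is at least $c'/4$ away from one of these two groups, which proves \eqref{nug}.

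\medskip
Part (a) follows from \eqref{equiv}, \eqref{upper} and \eqref{compress}. Since $H_1=\ell^{q+1}vB^\top\dot K_\phi B$ and $H_2=\ell^{d/2}B^\top K_\phi B$, part (b) follows from \eqref{upper}--\eqref{nug}. \eop

\subsection{Proof of Lemma~\ref{l:key}(c) on compact sets}\label{a:low}

\textit{Local contrasts.} Choose two points of $D$ at distance $\phi_0$. Let $U,U'$ be balls around them of radius $r_0<\phi_0/16$, such that the concentric balls of radius $2r_0$ lie in $D$. The radius can be chosen locally uniformly in $\phi_0$. Put $N=d+\alpha+1$, so that $N\ge\mu+2$.

By local polynomial reproduction (Wendland, 2005, Theorem 3.14), for large $n$ and $s\in D$ there are weights $\gamma_i(s)$ with three properties: $\sum_i\gamma_i(s)P(s_i)=P(s)$ for all polynomials $P$ of degree less than $N$; $\sum_i|\gamma_i(s)|\le C$; and $\gamma_i(s)=0$ when $|s-s_i|>Ch$. By (A1) only boundedly many sites are involved, so we can make the weights measurable by taking those of least Euclidean norm.

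Fix a nonzero smooth radial function $g$, supported in the unit ball and orthogonal to polynomials of degree less than $N$. For $x\in U\cup U'$, define $a_x\in\RR^n$ by
$$(a_x)_i=\int\ell^{-d}g\{(s-x)/\ell\}\,\gamma_i(s)\,ds .$$
This vector annihilates polynomials of degree less than $N$, and it is supported on the sites within $2\ell$ of $x$. It satisfies $\sum_i|(a_x)_i|\le C$ and $\max_i|(a_x)_i|\le C(h/\ell)^d$.

Let $k_*$ be the Mat\'ern kernel with spectral density $(1+|\xi|^2)^{-(d+\alpha)/2}$. By \eqref{equiv}, $K_0\lesssim[k_*]$. Near the origin, $k_*$ is a polynomial of degree less than $\alpha$ plus $O(|x|^\alpha)$. On bounded sets, its derivatives of order $N$ are $O(|x|^{\alpha-N})$. Hence
$$|a_x^\top[k_*]a_{x'}|\lesssim\ell^\alpha(1+|x-x'|/\ell)^{-d-1}.$$
In Case II, $|a_x^\top a_{x'}|$ obeys the same bound, because $(h/\ell)^d\asymp\ell^\alpha$. Define $T:L^2(U\cup U')\to\RR^n$ by $Tb=\int b(x)a_x\,dx$. Schur's test gives $\|\Sigma_0^{1/2}T\|_{\op}^2\lesssim\ell^{d+\alpha}$. The operator $T^*ET$ has kernel $a_x^\top Ea_{x'}$, so
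\begin{equation}\label{bessel}
\|E\|_0^2\gtrsim\ell^{-2(d+\alpha)}\int_U\int_{U'}(a_x^\top Ea_{x'})^2\,dx'\,dx .
\end{equation}

\textit{The covariance of two distant contrasts.} For a unit vector $e$, let
$$G(w)=\iint g(y)g(y')\{w-e\cdot(y-y')\}_+^\mu\,dy\,dy' .$$
This function does not depend on $e$. It is smooth, and it vanishes for $|w|\ge2$ because $\mu<N$. It is not identically zero, since the Fourier transform of $G^{(\mu+1)}$ at $t$ is $\mu!\,\hat g(te)^2$.

Write $k_\phi(x)=(\phi-|x|)_+^\mu\, b(|x|,\phi)$, where $b$ is smooth and $b_\phi=b(\phi,\phi)\ne0$. Put $\eta=h/\ell+\ell$. We claim that, for $x\in U$, $x'\in U'$ and $j=0,1$,
\begin{equation}\label{edge}
a_x^\top\frac{\partial^jK_\phi}{\partial\phi^j}a_{x'}=b_\phi\,\ell^{\mu-j}\Big\{G^{(j)}\Big(\frac{\phi-|x-x'|}{\ell}\Big)+O(\eta)\Big\},
\end{equation}
with a constant that does not depend on $h/\ell$. Let $w$ be the argument of $G^{(j)}$. If $|w|>4$, the kernel is smooth on the balls that support the two contrasts. The left side is then $O(\ell^N)$, and $G^{(j)}(w)=0$. If $|w|\le4$, let $e$ be the direction of $x-x'$. For $s=x+\ell y$ and $s'=x'+\ell y'$ with $|y|,|y'|\le2$, we have $|s-s'|=|x-x'|+\ell e\cdot(y-y')+O(\ell^2)$. Hence
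$$\frac{\partial^jk_\phi}{\partial\phi^j}(s-s')=b_\phi\,\ell^{\mu-j}\Big[\frac{\partial^j}{\partial w^j}\{w-e\cdot(y-y')\}_+^\mu+O(\ell)\Big].$$
The main term in brackets is Lipschitz in $(y,y')$, since $\mu\ge2$. The weights $\gamma_i$ sum to one and move $y,y'$ by $O(h/\ell)$. Replacing the two contrasts by integrals against $g$ therefore changes the bracket by $O(h/\ell)$. This proves \eqref{edge}.

\medskip
\textit{Separation of two ranges.} Now put $w=(\phi_0-|x-x'|)/\ell$ and $\epsilon=(\phi-\phi_0)/\ell$. Let $t$ lie in a compact subset of $(0,\infty)$. If $|\epsilon|\le4$, apply \eqref{edge} to $tK_\phi-K_0=(t-1)K_0+t\int_{\phi_0}^\phi\dot K$. This gives
$$a_x^\top(tK_\phi-K_0)a_{x'}=b_{\phi_0}\ell^\mu\big[tG(w+\epsilon)-G(w)+O\{\eta(|t-1|+|\epsilon|)\}\big].$$
In $L^2[-6,6]$, the main term satisfies
$$\|tG(\cdot+\epsilon)-G\|^2=(t-1)^2\|G\|^2+t\|G(\cdot+\epsilon)-G\|^2\gtrsim(t-1)^2+\epsilon^2 .$$
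If $|\epsilon|>4$ and $|w|\le2$, then \eqref{edge} gives $a_x^\top(tK_\phi-K_0)a_{x'}=-b_{\phi_0}\ell^\mu\{G(w)+O(\eta)\}$. In both cases the error is absorbed once $h/\ell$ is small and $n$ is large. Under Lebesgue measure on $U\times U'$, the density of $|x-x'|$ is bounded below near $\phi_0$. Thus
\begin{equation}\label{cross}
\int_U\int_{U'}\{a_x^\top(tK_\phi-K_0)a_{x'}\}^2\,dx'\,dx\gtrsim\ell^{2\mu+1}\min(\epsilon^2,1).
\end{equation}

\textit{Nuisance parameters.} Let $\kappa=\min(|u_1|,\ell^{-q})=\ell^{-q}\min(|\epsilon|,1)$, and consider
$$E=t\Sigma_\theta-\Sigma_0=tv(K_\phi-K_0)+t(v-v_0)K_0+(t-1)\Sigma_0 .$$
The nugget does not contribute to $a_x^\top Ea_{x'}$ when $x\in U$ and $x'\in U'$. So \eqref{bessel} and \eqref{cross}, with $tv/v_0$ in place of $t$, give $\|E\|_0\gtrsim\kappa$. By \eqref{upper}, the first term of $E$ has norm $O(\kappa)$. The sum of the other two therefore has norm $O(\|E\|_0)$. The second bound in \eqref{nug} gives $|u_2|\lesssim\|E\|_0$, and the first then gives $n^{1/2}|t-1|\lesssim\|E\|_0$. Here $u_2=0$ in Case I. By \eqref{equiv} and \eqref{opn},
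$$\|E\|_{0,\op}\lesssim\ell^{q/2}\kappa+\ell^{d/2}|u_2|+|t-1|\lesssim n^{-c}\|E\|_0 .$$
It follows from \eqref{compress} that $\|tM(\theta)-I\|_F\gtrsim\kappa+|u_2|\ge\min(|u|,\ell^{-q})$.

Since $M(\theta)\asymp I$, we have $\delta(I,tM)\asymp\|tM-I\|_F$ for $t$ in any compact set. Outside a sufficiently large compact set, $\delta(I,tM)^2\gtrsim m\gtrsim\ell^{-2q}$, because $2q\le d$. This proves (c) on compact subsets of $\Theta$, which is all that Case II requires. \eop

\subsection{Extreme ranges and proof of Lemma~\ref{l:key}(d)}\label{a:tail}

We now work in Case I.

\medskip
\textit{Small ranges.} Let $\phi\le\phi_0/2$. Let $V$ and $V'$ be the spaces of vectors supported in the two balls of radius $2r_0$. These spaces are orthogonal under $K_\phi$. Under $K_0$, the bound on $T$ and \eqref{edge} show that the sum of their squared canonical correlations is at least
$$c\,\ell^{-2(d+\alpha)}\int_U\int_{U'}(a_x^\top K_0a_{x'})^2\,dx'\,dx\gtrsim\ell^{-2q}.$$
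Replace $V$ and $V'$ by their subspaces orthogonal to the columns of $X$. This lowers the sum by at most $2p$, so the new canonical correlations $r_i$ still satisfy $\sum r_i^2\gtrsim\ell^{-2q}$. Restrict all forms to $V\oplus V'$, which lies in the column space of $B$. Changing the sign of $V'$ leaves $tK_\phi$ fixed and turns $K_0$ into a form $K_0^-$. By the triangle inequality,
$$4\,\delta(K_0,tK_\phi)^2\ge\delta(K_0,K_0^-)^2=-\sum_i\log(1-r_i^2)\gtrsim\ell^{-2q}$$
for every $t>0$. Restriction does not increase $\delta$, so $\Delta(\phi)\gtrsim\ell^{-q}$.

\medskip
\textit{Large ranges.} Suppose that $\Theta=(0,\infty)$, and let $\phi\ge\phi_2=2\diam D$. For $2j<\alpha$, each monomial of $|x-x'|^{2j}$ has degree at most $(\alpha-1)/2$ in $x$ or in $x'$. So (A3) gives
$$M(\phi)=\sum_{i\ge\alpha}c_i\,\phi^{\alpha-i}B^\top\big[\,|x|^i\,\big]B .$$
By \eqref{sob}, applied after a smooth cutoff, $\|\dot M(\phi)\|_F\lesssim\phi^{-2}$. Hence $\|M(\phi)-M(\phi_2)\|_F\le C$. By \eqref{equiv}, $M(\phi)\gtrsim I$ uniformly. Therefore $\delta\{M(\phi),M(\phi_2)\}\le C$, and
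$$\Delta(\phi)\ge\Delta(\phi_2)-C\gtrsim\ell^{-q}.$$
This completes the proof of (c). The same bounds show that $\pi^R(\phi)\lesssim\phi^{-2}$ for $\phi\ge\phi_2$.

\medskip
\textit{The mass of the reference prior.} It remains to bound $\pi^R$ on a bounded interval. For $\phi<\epsilon_0h$ we have $R(\phi)=I$ and $\pi^R(\phi)=0$. Otherwise, since $\pi^R$ is unchanged when $K_\phi$ is replaced by $R(\phi)$,
$$\pi^R(\phi)\le\|\dot R(\phi)\|_F/\lambda_{\min}\{R(\phi)\},\qquad\|\dot R(\phi)\|_F\lesssim n/h .$$
The matrix $R(\phi)$ dominates the matrix obtained by keeping only the frequencies $|\xi|>\Xi$ of $f$. By \eqref{spec}, the diagonal entries of the latter are at least $c\,\Xi^{-\alpha}$ for large $\Xi$. For $d\ge2$, the spherical average of $e^{i\xi\cdot x}$ is $O\{(|\xi||x|)^{-1/2}\}$. The points $s_i/\phi$ are at least $ch$ apart. So each off-diagonal entry is at most $C(\Xi h)^{-1/2}$ times the diagonal entry in absolute value. If $\Xi$ is a large multiple of $n^2/h$, diagonal dominance gives $\lambda_{\min}\{R(\phi)\}\ge n^{-C}$. Thus $\pi^R\le n^C$ on the interval, which proves (d). \eop

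\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Berger, J.\,O., De Oliveira, V. and Sans\'o, B. (2001). Objective Bayesian analysis of spatially correlated data. \emph{J. Amer. Statist. Assoc.} 96, 1361--1374.

Bevilacqua, M., Faouzi, T., Furrer, R. and Porcu, E. (2019). Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics. \emph{Ann. Statist.} 47, 828--856.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$. \emph{Math. Res. Lett.} 8, 233--248.

\emph{Efficient estimation for Gaussian fields under infill asymptotics: a unified theory} (2026). Preprint, arXiv:2612.19977.

Harville, D.\,A. (1974). Bayesian inference for variance components using only error contrasts. \emph{Biometrika} 61, 383--385.

Ibragimov, I.\,A. and Has'minskii, R.\,Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

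Kazianka, H. and Pilz, J. (2012). Objective Bayesian analysis of spatial data with uncertain nugget and range parameters. \emph{Canad. J. Statist.} 40, 304--327.

Kovrijkine, O. (2001). Some results related to the Logvinenko--Sereda theorem. \emph{Proc. Amer. Math. Soc.} 129, 3037--3047.

Li, C. (2022). Bayesian fixed-domain asymptotics for covariance parameters in a Gaussian process model. \emph{Ann. Statist.} 50, 3334--3363.

Mardia, K.\,V. and Watkins, A.\,J. (1989). On multimodality of the likelihood in the spatial linear model. \emph{Biometrika} 76, 289--295.

Mur\'e, J. (2021). Propriety of the reference posterior distribution in Gaussian process modeling. \emph{Ann. Statist.} 49, 2356--2377.

Ordo\~nez, J.\,A., Prates, M.\,O., Matos, L.\,A. and Lachos, V.\,H. (2020). Objective Bayesian analysis for spatial Student-t regression models. arXiv preprint.

Osiewalski, J. and Steel, M.\,F.\,J. (1993). Robust Bayesian inference in elliptical regression models. \emph{J. Econometrics} 57, 345--363.

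Paulo, R. (2005). Default priors for Gaussian processes. \emph{Ann. Statist.} 33, 556--582.

Ren, C., Sun, D. and He, C. (2012). Objective Bayesian analysis for a spatial model with nugget effects. \emph{J. Statist. Plann. Inference} 142, 1933--1946.

Simas, A.\,B. and Wallin, J. (2026). Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling. Preprint, arXiv:2610.09105.

Skorokhod, A.\,V. and Yadrenko, M.\,I. (1973). On absolute continuity of measures corresponding to homogeneous Gaussian fields. \emph{Theory Probab. Appl.} 18, 27--40.

Sra, S. (2016). Positive definite matrices and the S-divergence. \emph{Proc. Amer. Math. Soc.} 144, 2787--2797.

Stein, M.\,L. (1999). \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer.

Stein, M.\,L. and Handcock, M.\,S. (1989). Some asymptotic properties of kriging when the covariance function is misspecified. \emph{Math. Geol.} 21, 171--190.

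Tang, W., Zhang, L. and Banerjee, S. (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. \emph{J. R. Stat. Soc. B} 83, 1044--1070.

van der Vaart, A.\,W. and Wellner, J.\,A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Warnes, J.\,J. and Ripley, B.\,D. (1987). Problems with likelihood estimation of covariance functions of spatial Gaussian processes. \emph{Biometrika} 74, 640--642.

Wendland, H. (2005). \emph{Scattered Data Approximation}. Cambridge University Press.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{J. Amer. Statist. Assoc.} 99, 250--261.

\endgroup
\end{document}
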